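# A thresholded stationary Gaussian gene network with fading correlations is a dynamic Bayesian network only if it is a time-shifted static network

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** High-order dynamic Bayesian networks (DBNs) are used to find time-delayed genetic interactions in expression data that have been cut into a few states. The procedure presumes that the discretized data form a Markov chain of some finite order. We ask which gene networks have this property.

**Results:** Let expression be a stationary Gaussian process whose correlations tend to zero, and let each gene be cut at finitely many fixed thresholds. We prove that the discretized process is a DBN of finite order if and only if the gene profiles can be shifted in time so that all time slices become independent. Finitely many hidden discrete variables, or time-varying parameters, give no further cases. For a stable linear network with independent Gaussian noise, the condition is that the delays cancel around every cycle, whatever the nonzero weights. For almost all weights whose absolute values sum to less than one at each gene, we also show that GlobalMIT⁺ at a fixed order $d$, given enough data, reports every indirect path of total delay at most $d$ as a direct interaction.

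**Conclusions:** In a stable linear Gaussian network, one feedback loop, or two routes of unequal delay between the same genes, rules out every exact finite-state model of the discretized data.

## Background

Genes act on one another with different delays, so a first-order DBN is often too narrow a model. Vinh et al. [1] addressed this with GlobalMIT⁺, which finds the best $d$-th order DBN under the mutual information test (MIT) score [2]. They cut real expression profiles into three states at their quantiles, and choose $d$ to cover the biological delays. Their synthetic benchmark is made differently. They draw independent samples from a static network and then slide each gene's profile along the time axis.

Data made by sliding are a finite-order Markov chain by construction, and remain one under any gene-by-gene coding. Data with real dynamics need not, because older observations can recover part of what the thresholds discard. This raises a question: *apart from shifted static networks, which networks are still DBNs of some order after discretization?* We answer it for Gaussian processes with fading correlations, a class that contains the stable linear models of gene regulation. There are no others.

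The closest earlier result is due to Slud [3]. He proved that a single dependent stationary Gaussian sequence, clipped to two states, is never a Markov chain of finite order, although its correlations can match those of one. The Markov property is lost when states are merged or genes are dropped. His theorem therefore does not decide the case of three states, of several genes, or of hidden variables. For several genes the answer also takes a different form. Some dependent networks do survive discretization, while others fail even though each gene alone is white noise.

Several related facts are known. The correlations of discretized Gaussian series are studied in [4]. Discretization can destroy conditional independence [5], and measurement noise generally gives a linear autoregression infinite order [6]. Gene-by-gene time shifts, and the delay sums around cycles that they preserve, appear in the theory of delay-coupled networks [7]. To our knowledge, the networks that remain Markov or hidden Markov after discretization have not been classified.

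We prove three results: (i) the classification for any number of genes, any thresholds and any finite hidden state (Theorem 1); (ii) a criterion for stable linear networks that depends only on the delays (Theorem 2); and (iii) a description of indirect edges that GlobalMIT⁺ reports in large samples, for almost all weights in an explicit stable region (Theorem 3).

## Methods

### Preliminaries

Let $Z_i[t]$ be the expression of gene $i\in\{1,\dots,n\}$ at time $t\in\mathbb Z$, standardized to mean 0 and variance 1. We call $(i,t)$ a *site*, and write $r_{ij}(m)=E\,Z_i[0]Z_j[m]$.

**Assumption 1.** *(fading Gaussian correlations)* The process $\mathbf Z$ is stationary and Gaussian, and $r_{ij}(m)\to0$ as $m\to\infty$ for all $i,j$.

Some decay condition is needed, since a periodic process is trivially Markov. We do not assume that $\mathbf Z$ is Markov or that its covariance matrices are nonsingular.

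**Assumption 2.** *(thresholding)* Each gene has a finite nonempty set of real thresholds, fixed in time. Its state $X_i[t]$ is the number of these thresholds lying below $Z_i[t]$.

This includes discretization at population quantiles. It also covers data that become Gaussian after an increasing transformation of each gene, such as the logarithm.

We call $\mathbf Z$ *shifted static* if there are integers $s_1,\dots,s_n$ such that the vectors $(Z_1[t+s_1],\dots,Z_n[t+s_n])$, $t\in\mathbb Z$, are independent. Equivalently,

$$r_{ij}(m)=0\quad\text{unless } m=s_j-s_i. \tag{1}$$

By a *DBN of finite order* we mean any finite-order Markov chain on the joint states. Edges within a slice are thus allowed, and our negative results apply in particular to the inter-slice models of [1].

For a finite word $\mathbf x$ of joint states, let $P(\mathbf x)$ be the probability of seeing it in given consecutive slices. The *rank* of $\mathbf X$ is the rank of the infinite matrix $[P(\mathbf{xy})]$, whose rows and columns are indexed by all words, including the empty one. This is a classical invariant of functions of Markov chains [8,9]. Our main task is to show that finite rank implies (1).

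### Moments of a finite-rank process

An *exponential polynomial* (EP) is a function on $\mathbb Z$ of the form $e(m)=\sum_\lambda p_\lambda(m)\lambda^m$. The sum is over finitely many distinct nonzero complex numbers $\lambda$, called its *roots*, and the $p_\lambda$ are nonzero polynomials. A suitable linear combination of translates of $e$ equals $\lambda^m$, for any chosen root $\lambda$. Hence the representation is unique, and

$$e(m)=o(\nu^m)\text{ as }m\to\infty\quad\Longrightarrow\quad\text{every root of }e\text{ has modulus less than }\nu. \tag{2}$$

An EP in several variables is a finite sum of products of one-variable EPs. This class is closed under integer linear changes of variables. The first proposition is the standard linear representation of a finite-rank process [9].

**Proposition 1.** *Let $\mathbf X$ have rank $q<\infty$, and let $b_1,\dots,b_s$ be functions of the joint state. Then $E\prod_l b_l(\mathbf X[t_l])$ agrees with an EP in $t_1,\dots,t_s$ whenever all gaps $t_{l+1}-t_l$ exceed $q$.*

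*Proof.* Let $V$ be the $q$-dimensional span of the rows $P(\mathbf x\,\cdot)$. For a joint state $x$, the map $(T_xf)(\mathbf y)=f(x\mathbf y)$ sends row $\mathbf x$ to row $\mathbf xx$, so it preserves $V$. Put $T=\sum_xT_x$ and $T_b=\sum_xb(x)T_x$. The moment is the value at the empty word of

$$T_{b_s}T^{t_s-t_{s-1}-1}\cdots T_{b_2}T^{t_2-t_1-1}T_{b_1}P .$$

By the Jordan form, the entries of $T^m$ are EPs for $m\ge q$. ∎

Gaussian moments are transcendental functions of the correlations. The next proposition converts an identity between such functions, valid along the integers, into an identity in one complex variable.

**Proposition 2.** *Let $u,A_1,\dots,A_s$ be EPs, with all roots of $u$ inside the unit circle. Let $h_1,\dots,h_s$ be analytic near 0, and suppose that $\sum_lA_l(m)h_l(u(m))=0$ for all large $m$. Fix $m_0\in\mathbb Z$. Then there is a $\mathbb C$-algebra homomorphism $e\mapsto\tilde e$, from an algebra containing these EPs to the Laurent polynomials in $z$, such that:*

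1. *$\tilde e(1)=e(m_0)$;*
2. *$\tilde u$ has only positive powers of $z$, and $\tilde A_l$ has only negative powers if all roots of $A_l$ lie outside the unit circle;*
3. *$\sum_l\tilde A_l(z)\,h_l(\tilde u(z))=0$ for all small $z\ne0$.*

*Proof.* Let $\Gamma$ be the multiplicative group generated by the roots of $u$ and the $A_l$. The map $-\log|\cdot|$ is a real linear form on the lattice $\Gamma/\text{torsion}$. Approximate it by a rational form and clear denominators. This gives a homomorphism $\omega:\Gamma\to\mathbb Z$ that is positive at each given root inside the unit circle and negative at each one outside it. For an EP with roots in $\Gamma$, set

$$\tilde e(z)=\sum_\lambda p_\lambda(m_0)\lambda^{m_0}z^{\omega(\lambda)}.$$

This is an algebra homomorphism with properties 1 and 2.

Let $h_{l,p}$ be the Taylor polynomial of $h_l$ of degree less than $p$, and put $e_p=\sum_lA_lh_{l,p}(u)$. Choose $\nu<1$ and $C$ with $u(m)=O(\nu^m)$ and $A_l(m)=O(C^m)$. The hypothesis gives $e_p(m)=O((C\nu^p)^m)$. By (2), the roots of $e_p$ have modulus at most $C\nu^p$.

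Each root of $e_p$ is a root of some $A_l$ times a product of roots of $u$. The bound forces the number of factors to tend to infinity with $p$, uniformly over the roots. The value of $\omega$ therefore does too, and $\tilde e_p$ vanishes at $z=0$ to an order tending to infinity. The function in property 3 is meromorphic near 0 and differs from $\tilde e_p$ by $O(z^{p-c})$, with $c$ independent of $p$. It thus vanishes to infinite order, and so is zero. ∎

If $u(m_0)\ne0$, then $\tilde u$ is a nonconstant polynomial, since $\tilde u(0)=0\ne\tilde u(1)$.

### Gaussian threshold functions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $U_1,U_2$ with correlation $r$, put

$$F(r)=F_{a,b}(r)=\operatorname{Cov}(1_{U_1>a},1_{U_2>b}),\qquad G_1=-\partial_aF,\qquad G_2=-\partial_bF .$$

Explicitly, $G_1=\phi(a)\{\Phi(b)-\Phi((b-ra)/\sqrt{1-r^2})\}$, and $G_2$ is obtained by exchanging $a$ and $b$. All three functions vanish at $r=0$. By Plackett's identity [10], $F'$ is the bivariate normal density at $(a,b)$:

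$$F'(r)=\psi(r)=\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{(a+b)^2}{4(1+r)}-\frac{(a-b)^2}{4(1-r)}\Big).$$

Differentiating in $a$ and $b$ gives

$$G_1'=\Big(\frac{a+b}{2(1+r)}+\frac{a-b}{2(1-r)}\Big)\psi,\qquad G_2'=\Big(\frac{a+b}{2(1+r)}-\frac{a-b}{2(1-r)}\Big)\psi. \tag{3}$$

We use the theorem of Ostrowski and Kolchin [11,12]. Let $\mathcal K\supset\mathbb C$ be a field of meromorphic functions on a domain, closed under differentiation. If meromorphic functions $y_1,\dots,y_s$ have derivatives in $\mathcal K$ and are algebraically dependent over $\mathcal K$, then a nontrivial linear combination of them with constant coefficients lies in $\mathcal K$.

**Proposition 3.** *If $a\ne\pm b$, the functions $F,G_1,G_2$ are algebraically independent over $\mathbb C$. If $a=\pm b\ne0$, then $G_2=\pm G_1$, and $F,G_1$ are algebraically independent over $\mathbb C$.*

*Proof.* The relation $G_2=\pm G_1$ follows from (3). The field $\mathcal K=\mathbb C(r,\psi)$ is closed under differentiation, because

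$$\frac{\psi'}{\psi}=\frac r{1-r^2}+\frac{(a+b)^2}{4(1+r)^2}-\frac{(a-b)^2}{4(1-r)^2}.$$

At one or both of the endpoints $r=\pm1$, the function $\psi$ vanishes faster than any power. It is therefore transcendental over $\mathbb C(r)$.

Suppose the stated independence fails. The theorem above and (3) give $y\in\mathcal K$ with $y'=Q\psi$, where

$$Q=c_0+c_1\frac{a+b}{1+r}+c_2\frac{a-b}{1-r}\neq0$$

and the $c_l$ are constants. Expand $y$ as a formal Laurent series in $\psi$ over $\mathbb C(r)$. Differentiation preserves each power of $\psi$. Hence the coefficient $R$ of $\psi^1$ is a nonzero rational function with

$$R'+R\,\psi'/\psi=Q. \tag{4}$$

This equation excludes finite poles of $R$ other than $\pm1$. Suppose $R$ has order $k\le0$ at $r=1$. If $a\ne b$, the left side of (4) has a pole of order $2-k$ there, while $Q$ has at most a simple pole. If $a=b$, its leading term is a nonzero multiple of $(k-\frac12)(r-1)^{k-1}$, while $Q$ has no pole there. Both cases are impossible, so $R(1)=0$. In the same way, $R(-1)=0$.

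Thus $R$ is a polynomial of some degree $k\ge2$. At infinity, $\psi'/\psi=-1/r+O(r^{-2})$, so the left side of (4) grows like a nonzero multiple of $(k-1)r^{k-1}$. But $Q$ is bounded at infinity. ∎

We also need the expansion of a covariance between two weakly correlated blocks. Let $U,V$ be centered, jointly Gaussian vectors with fixed nonsingular covariances and small cross-covariance $C$. For bounded $f,g$, put $\hat f(x)=Ef(U+x)$ and $\hat g(y)=Eg(V+y)$. Differentiating a Gaussian density in an off-diagonal covariance entry is the same as differentiating it in the two corresponding means [10]. Taylor's formula at $C=0$ therefore gives

$$\operatorname{Cov}(f(U),g(V))=\nabla\hat f^{\,\top}C\,\nabla\hat g+\tfrac12\operatorname{tr}\big(\nabla^2\hat f\;C\;\nabla^2\hat g\;C^\top\big)+O(\|C\|^3), \tag{5}$$

with all derivatives taken at 0.

### Correlations of unbounded range

From now on, choose one threshold $a_i$ of each gene, and put $B_i[t]=1_{Z_i[t]>a_i}-P(Z_i[t]>a_i)$. This is a function of $X_i[t]$.

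**Proposition 4.** *Under Assumptions 1 and 2, if $\mathbf X$ has rank $q<\infty$, then $r_{ij}(m)=0$ for all $i,j$ and all $|m|>q$.*

*Proof.* By Proposition 1, the moment $E\,B_i[0]B_j[m]=F_{a_i,a_j}(r_{ij}(m))$ equals a real EP $u_{ij}(m)$ for $m>q$. It tends to zero, so its roots lie inside the unit circle. Each $F$ is strictly increasing, and $r_{ij}(-m)=r_{ji}(m)$. It is thus enough to show that every $u_{ij}$ is zero.

Suppose not, and let $\mu\in(0,1)$ be the largest modulus of a root of any $u_{ij}$. Each $F$ has an analytic inverse near 0. Hence, for some $\nu<\mu$ and all pairs of genes,

$$r_{ij}(M)=\ell_{ij}(M)+O(\nu^M),$$

where $\ell_{ij}$ is a real EP, possibly zero, all of whose roots have modulus $\mu$. Fix a pair $i,j$ with $\ell_{ij}\neq0$. Write $a=a_i$, $b=a_j$, $u=u_{ij}$ and $r=r_{ij}$.

For large fixed $m$, we apply (5) with $U=(Z_i[0],Z_j[m])$ and $f(U)=B_i[0]B_j[m]$. Here

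$$\hat f(x_1,x_2)=F_{a-x_1,\,b-x_2}(r(m))+\{\Phi(a)-\Phi(a-x_1)\}\{\Phi(b)-\Phi(b-x_2)\}. \tag{6}$$

*Case 1: $(a,b)\ne(0,0)$.* By (6), $\nabla\hat f=(G_1,G_2)$. Taking $g=B_j[M]$ and letting $M\to\infty$ gives

$$\frac{E\,B_i[0]B_j[m]B_j[M]}{\phi(b)}=G_1(r(m))\,\ell_{ij}(M)+G_2(r(m))\,\ell_{jj}(M-m)+o(\mu^M).$$

By Proposition 1, the left side is an EP in $(m,M)$. Let $K(m,M)$ be the sum of its terms whose root in $M$ has modulus $\mu$. By (2), for all large $m$ and *every* integer $M$,

$$K(m,M)=G_1(r(m))\,\ell_{ij}(M)+G_2(r(m))\,\ell_{jj}(M-m).$$

Fix $M$ with $\ell_{ij}(M)\ne0$ and divide by this number. We obtain

$$G_1(r(m))+A(m)\,G_2(r(m))=A_0(m),$$

where $A,A_0$ are EPs and every root of $A$ has modulus $1/\mu>1$.

Since $r(m)=F^{-1}(u(m))$, Proposition 2 applies. Choose $m_0$ with $u(m_0)\ne0$. Then $\rho(z)=F^{-1}(\tilde u(z))$ is analytic and nonconstant near 0, and

$$F(\rho)=\tilde u,\qquad G_1(\rho)+\tilde A\,G_2(\rho)=\tilde A_0 .$$

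Composition with $\rho$ preserves algebraic independence. If $a\ne\pm b$, the three functions $F(\rho),G_1(\rho),G_2(\rho)$ lie in the field $\mathbb C(z,G_2(\rho))$, whose transcendence degree is at most two. This contradicts Proposition 3. If $a=\pm b$, then $1\pm\tilde A\ne0$, because $\tilde A$ has only negative powers. Both $F(\rho)$ and $G_1(\rho)$ then lie in $\mathbb C(z)$, which again contradicts Proposition 3.

*Case 2: $a=b=0$.* Third moments vanish by symmetry, so we use four sites. Now $F(r)=(2\pi)^{-1}\arcsin r$, and so $r(m)=\sin\theta(m)$ for the EP $\theta=2\pi u$.

We first record a consequence of Proposition 2. Suppose that $A_0+A_1\sin\theta+A_2\cos\theta=0$ for all large arguments, where the $A_l$ are EPs. Then

$$A_1(m_0)=0\quad\text{whenever }\theta(m_0)\ne0. \tag{7}$$

Indeed, $\tilde\theta$ is a nonconstant polynomial, so $\exp(\sqrt{-1}\,\tilde\theta)$ is transcendental over $\mathbb C(z)$. The functions $1,\sin\tilde\theta,\cos\tilde\theta$ are then linearly independent over $\mathbb C(z)$, which forces $\tilde A_1=0$.

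By (6),

$$\nabla\hat f=0,\qquad \nabla^2\hat f=\frac{J-I\sin\theta(m)}{2\pi\cos\theta(m)},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Take $g=B_i[M]B_j[M+m']$, with $m'$ large and fixed. The cross-covariance of the two pairs is $L+O(\nu^M)$, where

$$L=\begin{pmatrix}\ell_{ii}(M)&\ell_{ij}(M+m')\\ \ell_{ji}(M-m)&\ell_{jj}(M+m'-m)\end{pmatrix}.$$

Write $\theta=\theta(m)$ and $\theta'=\theta(m')$. By (5),

$$8\pi^2\operatorname{Cov}(f,g)=\frac{\operatorname{tr}\big[(J-I\sin\theta)\,L\,(J-I\sin\theta')\,L^\top\big]}{\cos\theta\,\cos\theta'}+o(\mu^{2M}).$$

The left side is an EP in $(m,m',M)$. Let $K$ be the sum of its terms whose root in $M$ has modulus $\mu^2$. By (2), for all large $m,m'$ and every integer $M$,

$$K\cos\theta\,\cos\theta'=\operatorname{tr}\big[(J-I\sin\theta)\,L\,(J-I\sin\theta')\,L^\top\big].$$

Fix $M$, and fix $m_0$ with $\theta(m_0)\ne0$. For each large $m'$, apply (7) in the variable $m$. This gives $\operatorname{tr}[L(J-I\sin\theta')L^\top]=0$ at $m=m_0$. Now apply (7) to this identity in the variable $m'$. It gives $\operatorname{tr}(LL^\top)=0$ at $m=m'=m_0$.

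Since $L$ is real, all its entries vanish there, and in particular $\ell_{ij}(M+m_0)=0$. As $M$ was arbitrary, $\ell_{ij}=0$, a contradiction. ∎

### Correlations of bounded range

When distant sites are independent, expansion (5) gives no information. Dependence can still travel along a chain of neighboring sites. We extract such a chain and rewrite its states as comparisons between independent variables, a device familiar from the persistence of moving averages [13]. A standard argument on Chebyshev systems [14] then supplies nonzero minors of every size.

**Proposition 5.** *Under Assumptions 1 and 2, suppose that only finitely many $r_{ij}(m)$ are nonzero and that $\mathbf Z$ is not shifted static. Then $\mathbf X$ has infinite rank.*

*Proof.* *Step 1: a path without shortcuts.* Form a finite directed multigraph on the genes. It has an arc $i\to j$ of *gain* $m$ whenever $(i,0)$ and $(j,m)$ are distinct correlated sites. Every arc has a reverse arc of opposite gain.

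If all closed walks had total gain zero, summing gains from a base gene in each component would give offsets satisfying (1). Hence some closed walk has positive gain. Choose a simple cycle, with loops allowed, that maximizes the ratio of gain to length. Let its gain be $\tau>0$ and its length $k$. Closed walks decompose into simple cycles, so none has a ratio above $\tau/k$.

Following this cycle forever in both directions gives sites $v_l$, $l\in\mathbb Z$, with $v_{l+k}$ equal to $v_l$ moved forward by $\tau$ slices. Consecutive sites are correlated. If $l'\ge l+2$, then $v_l$ and $v_{l'}$ are distinct and uncorrelated. Otherwise, for large $p$, we could pass from $v_l$ to $v_{l+pk}$ in fewer than $pk$ steps, giving a closed walk with ratio above $\tau/k$.

*Step 2: comparisons of independent variables.* Let $Y_l$ be the value of $\mathbf Z$ at $v_l$, multiplied by a sign chosen so that consecutive correlations are negative. The innovations $\eta_l=Y_l-E[Y_l\mid Y_{l-1},Y_{l-2},\dots]$ are independent Gaussians. The variable $Y_l$ is orthogonal to $Y_{l-2},Y_{l-3},\dots$, so $\operatorname{Cov}(Y_l,\eta_{l-1})=\operatorname{Cov}(Y_l,Y_{l-1})<0$. It follows that every $\eta_l$ is nondegenerate and that

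$$Y_l=\eta_l-\beta_l\eta_{l-1},\qquad\beta_l>0 .$$

Let $c_l$ be the chosen threshold at $v_l$, multiplied by the same sign. Up to a null set, the event $E_l=\{Y_l\le c_l\}$ is determined by the state at $v_l$.

Define increasing affine maps by $\gamma_0(x)=x$ and $\gamma_l=\beta_l\gamma_{l-1}+c_l$ for all $l\in\mathbb Z$. The variables $\zeta_l=\gamma_l^{-1}(\eta_l)$ are independent, with continuous and everywhere positive densities, and

$$E_l=\{\zeta_l\le\zeta_{l-1}\}.$$

*Step 3: nonzero minors.* For $p,p'\ge0$, put

$$W(p,p')=P(\zeta_{-p}\ge\dots\ge\zeta_{p'})=E\,f_p(\zeta_0)\,g_{p'}(\zeta_0),$$

where $f_0=g_0=1$ and

$$f_p(x)=P(\zeta_{-p}\ge\dots\ge\zeta_{-1}\ge x),\qquad g_p(x)=P(x\ge\zeta_1\ge\dots\ge\zeta_p).$$

A nontrivial combination of $g_0,\dots,g_h$ has at most $h$ real zeros. If it involves only $g_0$, it has none. Otherwise its derivative is the density of $\zeta_1$ times a nontrivial combination of the first $h$ analogous functions built from $\zeta_2,\zeta_3,\dots$. Induction and Rolle's theorem give the bound.

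Therefore $\det[g_p(x_s)]_{p,s=0}^h$ never vanishes on the connected set $x_0<\dots<x_h$, and it has constant sign there. The same holds for the $f_p$. With $\pi_0$ the law of $\zeta_0$, the integral Cauchy–Binet formula gives

$$\det[W(p,p')]_{p,p'=0}^h=\int_{x_0<\dots<x_h}\det[f_p(x_s)]\,\det[g_{p'}(x_s)]\prod_s\pi_0(dx_s)\ne0 .$$

So $W$ has infinite rank, and it still does after finitely many rows and columns are deleted.

*Step 4: return to time slices.* Choose $p_0$ such that $v_l$ has negative time for $l\le-p_0$ and nonnegative time for $l>p_0$. For $p,p'\ge p_0$, the entry $W(p,p')$ is the probability of $\bigcap_{-p<l\le p'}E_l$. The conditions at negative times form an event that depends only on $p$. The other conditions form an event that depends only on $p'$.

Thus $W(p,p')$ is the sum of $P(\mathbf{xy})$ over a finite set of words $\mathbf x$ determined by $p$ and a finite set of words $\mathbf y$ determined by $p'$. The rank of $\mathbf X$ is at least that of $[W(p,p')]_{p,p'\ge p_0}$, which is infinite. ∎

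### The classification

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent:*

*(a) $\mathbf X$ is a DBN of finite order;*

*(b) $\mathbf X$ has the law of the observed part of a DBN of finite order with finitely many additional finite-state variables, whose transition probabilities may vary with time;*

*(c) $\mathbf X$ has finite rank;*

*(d) $\mathbf Z$ is shifted static.*

*Proof.* Clearly (a) implies (b).

Assume (b), with order $d$. Given finitely many words, place a cut in time with room for them on both sides. Let $H$ record all variables, observed and hidden, in the $d$ slices before the cut. The two sides are independent given $H$, so

$$P(\mathbf{xy})=\sum_hP(\mathbf x,H=h)\,P(\mathbf y\mid H=h).$$

The number of values of $H$ thus bounds the rank of every finite submatrix. This gives (c).

Propositions 4 and 5 show that (c) implies (d).

Assume (d). The discrete variables split into independent groups $\{X_i[t+s_i]\}_{i\le n}$, indexed by $t$. The law of a slice given its past depends only on the earlier members of the groups that meet the slice. These lie at most $\max_i s_i-\min_i s_i$ slices back, which gives (a). ∎

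Condition (d) does not involve the thresholds. If one choice of thresholds fails to give a finite-state model, then every choice fails, however many states are used.

The last step of the proof also settles the narrower class of [1], which has no edges within a slice. Genes with different offsets meet a given slice in different groups. Hence $\mathbf X$ belongs to that class exactly when (d) holds and, in the discretized static vector, genes of equal offset are conditionally independent given the genes of smaller offset.

## Results and discussion

### Linear networks with delays

Consider a finite directed multigraph on the genes, with loops allowed. Each edge $e:i\to j$ has an integer delay $\delta_e\ge1$, and parallel edges have different delays. Before standardization, let

$$Z_j[t]=\sum_{e:\,i\to j}w_e\,Z_i[t-\delta_e]+\varepsilon_j[t], \tag{8}$$

where the $\varepsilon_j[t]$ are independent $N(0,\sigma_j^2)$ variables with $\sigma_j>0$. The network is *stable* if every solution of the noiseless recursion tends to zero. Its stationary solution is then a moving average of present and past noise, and satisfies Assumption 1.

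We call the delays *balanced* if there are integers $s_i$ with $\delta_e=s_j-s_i$ for every edge $e:i\to j$. Equivalently, the delays sum to zero around every cycle of the underlying undirected multigraph, when edges traversed backward count negatively.

**Theorem 2.** *Let (8) be stable, with all weights nonzero, and let its stationary solution be thresholded as in Assumption 2. Then the conditions of Theorem 1 hold if and only if the delays are balanced.*

*Proof.* If the delays are balanced, $Z_j[t+s_j]$ is a function of the variables $\varepsilon_i[t+s_i]$, $i\le n$. Hence $\mathbf Z$ is shifted static.

Conversely, suppose (1) holds. Then the conditional mean of $Z_j[t]$ given all earlier slices is a linear combination of the variables $Z_i[t-(s_j-s_i)]$ with $s_i<s_j$. By (8), it also equals $\sum_ew_eZ_i[t-\delta_e]$. The variables $Z_i[t]$ satisfy no nontrivial finite linear relation, as the fresh noise in its latest slice would show. The two expressions therefore agree term by term, and $\delta_e=s_j-s_i$ for every edge. ∎

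### Small network motifs

*Feedback.* Every directed cycle is unbalanced, including a self-loop that describes gradual decay of a transcript. For example, the SOS system studied in [1] has a mutual interaction between *lexA* and *recA*. No stable model (8) containing this loop is an exact DBN after discretization.

*Feed-forward loop.* Take edges $1\to2$ and $2\to3$ of delay 1, and an edge $1\to3$. If the last edge has delay 2, the discretized process is a second-order DBN with inter-slice edges only. If it has delay 1, the continuous process is first-order Markov and has no correlation beyond lag 2. Its discretization nevertheless has no finite-state model.

*Bi-fan.* Let genes 1 and 2 each regulate genes 3 and 4, with delay 2 on the edge $2\to4$ and delay 1 on the other three. Each gene alone is an independent sequence. The delays are unbalanced, so the four discretized genes together have infinite rank. No test applied to a single gene can detect this obstruction.

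### Delays reported by GlobalMIT⁺

For each gene $j$, GlobalMIT⁺ searches the subsets $\mathbf{Pa}_j$ of $\mathbf X^d=\mathbf X[t-1]\cup\dots\cup\mathbf X[t-d]$. On a series of length $N$, it maximizes $2(N-d)$ times the empirical mutual information between $X_j[t]$ and $\mathbf{Pa}_j$, less a sum of chi-square quantiles at level $\alpha$ [1,2]. We now identify edges that this optimum must contain.

Let $\mathcal W$ be the set of weight vectors with $\sum_{e\text{ into }j}|w_e|<1$ for every gene $j$. It is open and convex, and all its networks are stable.

**Theorem 3.** *Fix the graph, delays and noise variances in (8), and fix the thresholds in standard units. For Lebesgue-almost every $w\in\mathcal W$, the following holds for each fixed $d\ge1$ and $\alpha\in(0,1)$. With probability one, for all large $N$, every MIT-optimal network of order $d$ contains the edge $X_i[t-\delta]\to X_j[t]$ whenever the graph has a directed walk from $i$ to $j$ of total delay $\delta\in\{1,\dots,d\}$.*

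*Proof.* Fix $d,i,j,\delta$ for which such a walk exists. Let $\Omega$ consist of the site $v^+=(j,0)$ and all sites at times $-d,\dots,-1$, and put $v^-=(i,-\delta)$.

The correlation matrix $\Sigma$ on $\Omega$ is positive definite. It is real analytic in $w\in\mathcal W$, because the moving average expansion converges locally uniformly for complex weights satisfying the same inequalities. So the probability $P(x)$ of each configuration of states on $\Omega$ is positive and real analytic.

Fix the states outside $\{v^-,v^+\}$, and let

$$\Lambda(w)=\log\frac{P(1,1)\,P(0,0)}{P(1,0)\,P(0,1)},$$

where the arguments are the states at $v^-$ and $v^+$. We show that $\Lambda$ is not identically zero, by taking $w_e=\epsilon^{\delta_e}$ with $\epsilon\downarrow0$.

Write $t_v$ for the time of a site $v$, and $\sigma_v$ for its noise level. Put $A_{vv'}=\sigma_{v'}/\sigma_v$ if the time-unrolled graph has an edge $v'\to v$, and $A_{vv'}=0$ otherwise. Directed paths between sites of $\Omega$ stay inside $\Omega$. The moving average expansion therefore gives, for $t_v\ge t_{v'}$,

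$$\Sigma_{vv'}=\epsilon^{t_v-t_{v'}}\big\{[(I-A)^{-1}]_{vv'}+O(\epsilon)\big\}.$$

With $D=\operatorname{diag}(\epsilon^{-t_v})$, this and the symmetry of $\Sigma$ give $D\Sigma D^{-1}=(I-A)^{-1}+O(\epsilon)$. On inverting, we find that the symmetric matrix $Q=I-\Sigma^{-1}$ satisfies

$$Q_{vv'}=\epsilon^{t_v-t_{v'}}\{A_{vv'}+O(\epsilon)\}\qquad(t_v\ge t_{v'}). \tag{9}$$

In particular, every entry of $Q$ is $O(\epsilon)$.

Let the $U_v$ be independent standard normals, each conditioned to lie in the interval of state $x_v$. Apart from a constant and terms depending on a single site, which cancel in $\Lambda$,

$$\log P(x)=\log E\exp\Big(\tfrac12\sum_{v,v'}Q_{vv'}U_vU_{v'}\Big).$$

For small $Q$, expand this as a convergent power series in the entries of $Q$. Each monomial corresponds to a multigraph on sites, and its coefficient is a multiple of the joint cumulant of the products $U_vU_{v'}$ along the edges. This cumulant vanishes if the multigraph is disconnected, and it depends only on the states at its vertices. So only connected multigraphs containing both $v^-$ and $v^+$ contribute to $\Lambda$.

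By (9), such a monomial is $O(\epsilon^{\delta+1})$ unless its multigraph is exactly a directed path $v^-=v_0\to\dots\to v_p=v^+$ of the unrolled graph. For a path, the coefficient is

$$\kappa(U_{v_0}U_{v_1},\dots,U_{v_{p-1}}U_{v_p})=E\,U_{v^-}\cdot E\,U_{v^+}\prod_{l=1}^{p-1}\operatorname{Var}U_{v_l}.$$

To see this, expand the cumulant of products over connecting partitions. Independence forbids any block with two different sites, and connectedness forces the two copies of each interior site into one block.

The mean $E\,U_v$ increases strictly with the state $x_v$. Every path therefore contributes a positive multiple of $\epsilon^\delta$, and at least one path exists. Thus $\Lambda=c\,\epsilon^\delta+O(\epsilon^{\delta+1})$ with $c>0$.

A nonzero real analytic function on $\mathcal W$ vanishes only on a null set. Discard these sets for all $d,i,j,\delta$. For the remaining weights, $X_j[t]$ and $X_i[t-\delta]$ are dependent given the rest of $\mathbf X^d$. Every parent set that omits $X_i[t-\delta]$ then has

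$$I(X_j[t];\mathbf{Pa}_j)<I(X_j[t];\mathbf X^d).$$

The penalties do not depend on $N$. By the ergodic theorem, each of the finitely many scores, divided by $2(N-d)$, converges almost surely to the corresponding mutual information. For large $N$, every set omitting $X_i[t-\delta]$ therefore scores below $\mathbf X^d$ and is not optimal. ∎

The conclusion also holds for discretization at sample quantiles. These converge almost surely, so the fraction of observations coded differently tends to zero.

If the graph has a feedback loop of total delay $\Delta\le d$, a walk can go around it repeatedly. Under the conditions of Theorem 3, the longest reported delay then exceeds $d-\Delta$. It follows the order chosen by the analyst, even when every true delay is 1.

One gene gives a sense of scale. Take a self-loop of weight 0.9 and delay 1, and split at the median. The arcsine formula for three-variable orthant probabilities gives $I(X[t];X[t-2]\mid X[t-1])\approx0.015$ nats. At $\alpha=0.9999$, MIT charges about 18.4 for a second parent, and twice the sample size times this information reaches that charge at about 620 observations. The series in [1] are shorter, and we make no claim about any particular edge reported there.

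## Conclusion

Among stationary Gaussian processes with fading correlations, only the shifted static ones have an exact finite-state description after thresholding. Within this class, sliding the profiles of a static model, as in the benchmark of [1], is thus the only way to obtain a DBN. For stable linear networks the test is whether the delays balance, and any feedback loop fails it. For almost all weights in $\mathcal W$, the resulting memory appears in large samples as additional delayed edges in the MIT-optimal network.

These results concern exact representation, and a DBN of modest order may still approximate the data well. We leave open how fast the best approximation improves with the number of hidden states, and whether every choice of stable nonzero weights on a feedback network makes GlobalMIT⁺ report unbounded delays as $d$ grows.
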